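# THE EXACT COMPLEXITY OF MINIMUM CLOSED STATE IN QUADRATIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An executable abstraction must store enough auxiliary state to update everything it stores. Minimizing this state is known to be NP-hard for a linear involution on a box with quadratic supplied functions. We determine its exact complexity. The problem is complete for $\exists\cdot\forall\mathbb R$, the class defined by a Boolean existential quantifier followed by a real universal quantifier. It is therefore hard for both $\Sigma_2^p$ and $\forall\mathbb R$. Hardness holds when the transition exchanges two coordinates and all $N$ candidates are state coordinates. It persists when the optimum is promised to be at most $N^\varepsilon$ or at least $(1-\varepsilon)N$. In contrast, with any fixed number of quadratic functions, admissibility on a box is decidable in polynomial time and selection is NP-complete. This boundary does not extend to degree three. Finally, given an exact verifier, the best polynomial-time approximation ratio has order $N/\log N$, unless W[P] collapses to nonuniform FPT. The same threshold holds for finite tables with zero–one costs and distinguishing sets of size two.

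## 1 INTRODUCTION

Semantic variables read from a computation rarely determine their own future values. One can retain auxiliary variables to fill the gap, but these must be updated too. Anonymous (2027) formalizes this requirement by calling a selection from a candidate library *admissible* when the retained state determines its successor and a specified response. How hard is it to find a small admissible selection?

Theorem 8 of that paper gives two answers. For explicit finite tables the problem is NP-complete. For a linear involution on a full-dimensional box, with supplied functions of degree at most two, it is NP-hard. Both reductions start from Vertex Cover, so the instances they produce can be approximated within a factor of two. Membership in NP is not claimed for continuous domains. The complexity of the continuous problem, and the features of an instance that govern it, are thus left undetermined.

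Several lines of earlier work bear on these questions. Umans (1999) used dispersers to prove $\Sigma_2^p$-hardness of approximating the smallest member of an upward-closed family, and Ta-Shma et al. (2007) raised the factor to $N^{1-\varepsilon}$. Our gap construction is their method, applied to real predicates. For monotone circuits, Dinur & Safra (2004) prove a $2^{\log^{1-o(1)}N}$ gap, Marx (2013) creates gaps by a conjunction over perfect hash functions, and Guruswami et al. (2026) use his reduction to exclude fixed-parameter ratios $N^{o(1)}$. We borrow that conjunction for finite tables. On the algorithmic side, Barvinok (1993) and Grigoriev & Pasechnik (2005) handle a fixed number of quadratic equations in polynomial time. Their results do not cover boxes, where solving one quadratic equation is NP-hard.

This paper makes three contributions. **First,** we strengthen the continuous part of the earlier theorem from NP-hardness to completeness for $\exists\cdot\forall\mathbb R$, on a smaller class of systems and with a nearly linear gap. The proof realizes every upward-closed family with a $\forall\mathbb R$ membership test through the update of one coordinate. **Second,** we give a polynomial-time admissibility test for any fixed number of quadratic functions, in arbitrary dimension, and show that one cubic function restores $\Sigma_2^p$-hardness. **Third,** we identify $N/\log N$ as the approximation threshold once verification is supplied, and prove that crossing it is equivalent to a collapse of W[P].

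## 2 THE SELECTION PROBLEM

### 2.1 Systems and admissible selectors

We use the one-type case of the model of Anonymous (2027). A system has a domain $X$, a transition $F:X\to X$, a semantic map $s$, a scalar response $r$, and $N$ scalar candidates $f_j$. A selector $J$ is a set of candidate indices, with extractor $\alpha^J=(s,(f_j)_{j\in J})$. It is *admissible* if $\alpha^J\circ F$ and $r$ are functions of $\alpha^J$. We write $\mathrm{opt}$ for the least size of an admissible selector. The *selection problem* asks whether $\mathrm{opt}\le k$.

The response and the coordinates of $\alpha^J\circ F$ are the *targets* of $J$. The response and the semantic successors are *mandatory* targets. A *fiber verifier* either confirms that $J$ is admissible or returns a target and two states that agree on $\alpha^J$ but differ on that target. The *distinguishing set* of two states with equal semantics consists of the candidates on which they differ.

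**Definition 1 (Swap system).** A swap system has domain $[-1,1]^n$, response zero, and a transition that exchanges two coordinates and fixes the others. Each candidate is a state coordinate. Each semantic coordinate is a multilinear integer polynomial of degree at most two.

Swap systems form a subclass of the box systems in the earlier theorem.

### 2.2 Complexity classes

The class $\exists\mathbb R$ consists of the languages that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements (Schaefer et al., 2024). A language belongs to $\exists\cdot\forall\mathbb R$ if it has the form
$$\{\omega:\ (\omega,w)\in A\text{ for some }w\in\{0,1\}^{p(|\omega|)}\},\qquad A\in\forall\mathbb R,$$
for a polynomial $p$. This class contains $\forall\mathbb R$. It also contains $\Sigma_2^p$, because $\mathrm{coNP}\subseteq\forall\mathbb R$.

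All reductions are deterministic and all logarithms are binary. Polynomials are given by their rational coefficients, and $[M]=\{1,\dots,M\}$.

## 3 THE COMPLEXITY OF CLOSURE ON A BOX

### 3.1 Completeness with a nearly linear gap

**Theorem 2 (Exact complexity of minimum closed state).** *For polynomial systems on domains given by quantifier-free semialgebraic formulas, the selection problem is complete for $\exists\cdot\forall\mathbb R$. For every fixed $0<\varepsilon<1/2$, it is $\exists\cdot\forall\mathbb R$-hard to distinguish swap systems with*
$$\mathrm{opt}\le N^{\varepsilon}\qquad\text{from those with}\qquad (1-\varepsilon)N\le\mathrm{opt}\le N .$$
*The hard instances have three further properties.*

1. *One candidate belongs to every admissible selector, and together with the semantics it determines all mandatory targets.*
2. *Every admissible selector has an explicit branch-free rational update of bounded degree, whose denominator is positive on the extractor image.*
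3. *For every inadmissible selector, every update map has maximum-norm error at least $1$ at some state.*

Consequently the box problem is not in NP unless $\mathrm{NP}=\mathrm{coNP}=\exists\mathbb R$. By the first property, the difficulty comes from updating an auxiliary coordinate, as in the earlier theorem. By the second, it does not come from allowing arbitrary update maps. By the third, it remains if exact closure is relaxed to any uniform tolerance below $1$.

### 3.2 Which families can be admissible

The reduction rests on a realization theorem. A family $\mathcal P$ of subsets of $[M]$ is *upward closed* if it contains all supersets of its members.

**Theorem 3 (Realization by one swap).** *Let each word $\omega$ specify an upward-closed family $\mathcal P_\omega$ on $[M]$, where $M$ is computable from $\omega$ in unary in polynomial time. Suppose $\{(\omega,T):T\in\mathcal P_\omega\}\in\forall\mathbb R$. From $\omega$ one can construct in polynomial time a swap system, with candidates indexed by $\{0\}\cup[M]$, whose admissible selectors are exactly*
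$$\{0\}\cup T,\qquad T\in\mathcal P_\omega .$$
*The system has properties 1–3 of Theorem 2. If the family is instead given by a Boolean circuit, the construction takes time polynomial in the circuit size and also produces a circuit implementing a fiber verifier.*

Updating candidate $0$ requires a hidden scalar $z$. The semantics reveal the products $z\,p_l(\xi)$ for a system of quadratics $p_l$, and candidate $j$ reveals $z\,\xi_j$. Hence $z$ is recoverable exactly when these multipliers have no common zero. Appendix A gives the construction, and Appendix B derives Theorem 2.

Taking $\mathcal P_\omega$ to be either empty or the whole power set shows that testing a single selector is already $\forall\mathbb R$-complete.

## 4 A BOUNDARY IN THE NUMBER OF NONLINEAR FUNCTIONS

The preceding construction uses a growing number of quadratic semantic coordinates. The next result shows that this is necessary unless the classes above collapse.

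**Theorem 4 (Boundedly many quadratics).** *Fix $\kappa\ge0$. Consider systems on a rational box with an affine transition and supplied functions of degree at most two, in which at most $\kappa$ of the semantic coordinates and candidates are nonaffine. Admissibility of a given selector is decidable in polynomial time, and the selection problem is NP-complete.*

The dimension and the number of affine functions are unrestricted. A violating pair corresponds to a linear-algebraic condition on the Jacobian at its midpoint. The difficulty is that this midpoint may lie on any of exponentially many faces of the box. We show that a search tree of depth $\kappa+1$, built from projections to bounded dimension, reaches a violating face whenever one exists.

**Proposition 5 (Degree three).** *The selection problem on a box is $\Sigma_2^p$-hard when the transition is the identity, the response and candidates are coordinates, and the only nonaffine semantic coordinates are one quadratic and one cubic.*

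Appendix C proves both statements.

## 5 APPROXIMATION WHEN VERIFICATION IS SUPPLIED

Counterexample-guided discovery assumes access to a fiber verifier. We now ask what can be achieved once this verifier is available. In this section a system may also have *free* candidates, of cost zero. Both $N\ge2$ and $\mathrm{opt}$ count only the remaining, *charged*, candidates. Swap systems have no free candidates.

**Proposition 6 (Search over groups).** *Let a feasible system have $N'$ candidates in total. For every integer $g\ge1$, an admissible selector of cost at most $\lceil N/g\rceil\,\mathrm{opt}$ can be found with $2^g(N'+1)$ verifier calls.*

This is the standard partition argument (see Halldórsson, 2000), combined with Houdini-style deletion (Flanagan & Leino, 2001; Anonymous, 2027, Theorem 3). For each fixed $K$ it achieves ratio $\lceil N/(K\log N)\rceil$ with polynomially many calls, but the exponent grows with $K$. The next theorem determines when that growth can be avoided. Here $L$ denotes input length, and the algorithms and hidden constants may depend on $K$ or $t$.

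**Theorem 7 (The approximation threshold).** *The following are equivalent.*

1. *There is $C$ such that, for every fixed $K\ge1$, ratio $\lceil N/(K\log N)\rceil$ is achievable in time $O(L^C)$ on feasible swap systems supplied with a fiber-verifier circuit.*
2. *The same holds for feasible explicit finite tables with free and charged candidates, one involutive transition, constant response, and distinguishing sets of size at most two.*
3. *There is $C$ such that, for every fixed $t$, satisfiability of circuits with at most $t\log L$ inputs is decidable in time $O(L^C)$.*

Statement 3 is the collapse of W[P] to nonuniform FPT (see Flum & Grohe, 2006). It would give a single polynomial exponent for $k$-Clique for all $k$. Unless it holds, no polynomial-time algorithm achieves ratio $o(N/\log N)$ in either setting, since instances with bounded $N$ can be solved exactly. This also applies to algorithms that use an arbitrary fiber verifier as an oracle, because the supplied circuit can answer their calls. Appendix D contains the proofs.

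## 6 SCOPE AND CONCLUSION

These are worst-case results, and they make no claim about the systems that arise from trained networks. The exponent in Theorem 4 grows with $\kappa$. The lower bound in Theorem 7 is conditional, as the equivalence shows it must be. Its finite-table case uses free candidates, and we do not claim that threshold for tables in which every candidate is charged.

With these qualifications, the complexity of quadratic selection on a box is determined. It is NP-complete for any fixed number of quadratic functions. Without that bound it is $\exists\cdot\forall\mathbb R$-complete, even with a nearly linear gap and a transition that only exchanges two coordinates.

## A REALIZING A FAMILY BY A SWAP SYSTEM

### A.1 One quadratic system for all rejected sets

For $T\subseteq[M]$, let $a^T\in\{0,1\}^M$ be the vector that vanishes exactly on $T$. We abbreviate $\mathcal P_\omega$ to $\mathcal P$.

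**Lemma 8.** *Under the hypothesis of Theorem 3, one can compute in polynomial time integer polynomials $p_l(\xi_1,\dots,\xi_d)$ of degree at most two, with $d\ge M$, whose common zeros in $[-1,1]^d$ project on the first $M$ coordinates onto $\{a^T:T\notin\mathcal P\}$. If $\mathcal P$ is given by a circuit, a Boolean zero above each such $a^T$ is computable in polynomial time.*

*Proof.* We use the following theorem of Abrahamsen et al. (2022): it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_k$, and $y_iy_j=1$ has a solution with all variables in $[1/2,2]$.

A polynomial-time reduction therefore maps $(\omega,T)$ to such a system, solvable exactly when $T\notin\mathcal P$. After renaming, its variables lie among $y_1,\dots,y_R$, where $R$ is polynomial in $|\omega|$ and independent of $T$. There are $O(R^3)$ possible equations $g(y)=0$. Simulating the reduction gives a polynomial-size circuit with input $a^T$ and, for each possible equation, an output $e_g$ indicating whether that equation occurs.

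Introduce a variable for each wire. Impose $a_j^2=a_j$ at the inputs, $o=ii'$ at each AND gate, and $o=1-i$ at each NOT gate. These equations force all wires to take their Boolean values.

Substitute $y_i=(5+3y_i')/4$ with $y'_i\in[-1,1]$. Each possible $g$ satisfies $|g|\le4$ on this range. Add a variable $b_g\in[-1,1]$ and the equations $4b_g=g(y)$ and $e_gb_g=0$. They require $g(y)=0$ when $e_g=1$ and place no condition on $y$ otherwise. Clearing denominators gives the $p_l$.

If $\mathcal P$ is given by a circuit, use only the wire equations and one equation requiring rejection. Evaluating the circuit gives the zero. □

### A.2 Proof of Theorem 3

*Proof.* Write $p_l=\gamma_{l}+\sum_i\gamma_{li}\xi_i+\sum_{i,j}\gamma_{lij}\xi_i\xi_j$. The state is
$$(\xi,h,z,c,u,v)\in[-1,1]^d\times[-1,1]^d\times[-1,1]^4 .$$
The transition exchanges $u$ and $v$. The candidates are $f_0=u$ and $f_j=h_j$ for $j\in[M]$. The semantic coordinates are $\xi$, $c$, and
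$$\sigma_i=h_i-\xi_iz\quad(i\in[d]),\qquad \tau_l=\gamma_lz+\sum_i\gamma_{li}h_i+\sum_{i,j}\gamma_{lij}\xi_ih_j,$$
$$\mu=z-(1-c)(u+v),\qquad \nu=cv .$$
With response zero, this is a swap system. The transition fixes every semantic coordinate and candidate except $\nu$ and $f_0$, whose successors are $cu$ and $v$. Thus $J$ is admissible exactly when $\alpha^J$ determines $cu$ and, if $0\in J$, also $v$. Put $T=J\setminus\{0\}$.

*Case 1: $0\notin J$.* Take the two states with $c=1$, $u=\pm1$, and all other coordinates zero. They agree on $\alpha^J$, while $cu$ differs by $2$. So $J$ is inadmissible.

*Case 2: $0\in J$ and $T\notin\mathcal P$.* Choose a common zero $\xi$ above $a^T$. Take the two states with this $\xi$, with $c=u=0$, and with $(h,z,v)=\pm(\xi,1,1)$. At both states $\sigma_i=\mu=\nu=0$ and $\tau_l=z\,p_l(\xi)=0$. Every selected candidate vanishes as well. The target $v$ differs by $2$, so $J$ is inadmissible.

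*Case 3: $0\in J$ and $T\in\mathcal P$.* Define
$$E_T(\xi)=\sum_lp_l(\xi)^2+\sum_{j\in T}\xi_j^2 .$$
A zero of $E_T$ in the box would lie above some $a^{T'}$ with $T\subseteq T'\notin\mathcal P$, contradicting upward closure. Hence $E_T>0$ on the box.

Substituting $h_i=\sigma_i+\xi_iz$ into $\tau_l$ shows that
$$P_l:=\tau_l-\sum_i\gamma_{li}\sigma_i-\sum_{i,j}\gamma_{lij}\xi_i\sigma_j=z\,p_l(\xi).$$
Also $h_j-\sigma_j=z\,\xi_j$. Therefore
$$z=\frac{\sum_lp_l(\xi)P_l+\sum_{j\in T}\xi_j(h_j-\sigma_j)}{E_T(\xi)},\qquad v=\nu+z-\mu-(1-c)u. \tag{1}$$
These formulas compute $v$ from retained coordinates, and $cu$ is a product of two retained coordinates. So $J$ is admissible.

The three cases identify the admissible selectors. Property 1 follows from Case 1 and the fact that $cu$ is the only nontrivial mandatory target. Formula (1) gives property 2. In Cases 1 and 2, any update predicts one value for two target values at distance $2$, which gives property 3.

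When $\mathcal P$ is given by a circuit, the applicable case and its witness pair can be computed in polynomial time. This yields the verifier circuit. □

## B COMPLETENESS AND THE GAP

### B.1 Encoding witnesses by small sets

This subsection follows the disperser method of Umans (1999) and Ta-Shma et al. (2007). Let $M=2^m$ and $t\ge3$. Call $\mathrm{Ext}:\{0,1\}^{tm}\times[D]\to[M]$ an *$\eta$-extractor* if, for every source of min-entropy at least $2m$ and an independent uniform seed, its output is within total variation distance $\eta$ of uniform. We use two published constructions, each specialized to extract half of the entropy.

- **(E1)** For fixed $\eta>0$, there are $\eta$-extractors computable in time polynomial in $tm$ with $D\le(tm)^{c_0}$, where $c_0$ depends only on $\eta$ (Guruswami et al., 2009).
- **(E2)** For fixed $\eta>0$ and fixed $t$, there are, for all large $m$, $\eta$-extractors computable in time polynomial in $m$ with $D=O(m)$ (Zuckerman, 2007).

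Put $\Gamma(y)=\{\mathrm{Ext}(y,e):e\in[D]\}$. Split $w\in\{0,1\}^{tm}$ into $t$ blocks of length $m$, and let $w^{(i)}$ be $w$ with all blocks after the $i$th set to zero. Define
$$S(w)=\bigcup_{i=1}^t\Gamma(w^{(i)}),\qquad\text{so that } |S(w)|\le tD.$$
For $T\subseteq[M]$, let $Y_i(T)$ consist of the strings $y$ with $y=y^{(i)}$ and $\Gamma(y^{(j)})\subseteq T$ for $1\le j\le i$. Thus $Y_0(T)=\{0\}$ and $Y_t(T)=\{w:S(w)\subseteq T\}$.

**Lemma 9.** *If $|T|<(1-\eta)M$, then $|Y_i(T)|<M^2$ for all $i$, and $Y_t(T)$ can be listed with at most $tM^3D$ extractor evaluations.*

*Proof.* Suppose $|Y_i(T)|\ge M^2$ for some $i\ge1$. The uniform source on $Y_i(T)$ has min-entropy at least $2m$, and its extracted value always lies in $T$. Hence $|T|/M\ge1-\eta$, a contradiction. To obtain $Y_{i+1}(T)$, test all $M$ choices of the next block for each member of $Y_i(T)$. □

Given a language $A$ and a word $\omega$, call $w$ a *witness* if $(\omega,w)\in A$. Define the upward-closed family
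$$\mathcal P_\omega=\{T\subseteq[M]:\ |T|\ge(1-\eta)M,\ \text{ or }S(w)\subseteq T\text{ for some witness }w\}. \tag{2}$$
If a witness exists, this family has a member of size at most $tD$. Otherwise all its members have size at least $(1-\eta)M$. It always contains $[M]$.

Suppose that $t$, $M$, $D$, and the extractor evaluation time are polynomial in $|\omega|$. By Lemma 9, membership in (2) then reduces to a disjunction of polynomially many membership questions for $A$. Each of P, coNP, and $\forall\mathbb R$ is closed under such disjunctions. For $\forall\mathbb R$, write the universal sentences on disjoint variables. So membership in (2) lies in whichever of these classes contains $A$.

### B.2 Proof of Theorem 2

*Proof.* A selector is inadmissible exactly when two states in $X$ agree on $\alpha^J$ and differ on some target. With variables for the two states and their successors, this is an existential real sentence of polynomial length. Admissibility is therefore in $\forall\mathbb R$, and guessing $J$ places selection in $\exists\cdot\forall\mathbb R$.

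For hardness, take a language in this class, with predicate $A\in\forall\mathbb R$ and witness length $n$. By adding ignored witness bits, assume that $n\ge|\omega|$ and that $n$ is large. We may also assume $\varepsilon$ is rational. Use (E1) with $\eta=\varepsilon$, and set
$$m=\left\lceil\frac{c_0+2}{\varepsilon}\log n\right\rceil,\qquad t=\lceil n/m\rceil .$$
Then $t\ge3$ and $tm\le2n$, and we pad witnesses to length $tm$. All parameters are polynomial in $n$.

Apply Theorem 3 to (2), obtaining a swap system with $N=M+1$ candidates and properties 1–3. If a witness exists, then
$$\mathrm{opt}\le 1+tD\le1+n(2n)^{c_0}\le n^{c_0+2}\le N^\varepsilon .$$
Otherwise $N\ge\mathrm{opt}\ge1+(1-\varepsilon)M\ge(1-\varepsilon)N$. □

## C FEW NONLINEAR FUNCTIONS

### C.1 Violations and faces

Under the hypotheses of Theorem 4, every target has degree at most two. It suffices to solve the following problem in polynomial time. We are given a rational box $X\subseteq\mathbb R^n$, a linear map $\Lambda$, and polynomials $Q_1,\dots,Q_\kappa,q$ of degree at most two. We must decide whether there is a *violation*, meaning two points of $X$ that agree on $\Lambda$ and on every $Q_i$ but differ on $q$.

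Faces are nonempty and include $X$ itself. For a face $\Phi$, let $W_\Phi$ be the space of vectors in $\ker\Lambda$ parallel to $\Phi$. Compute a rational basis matrix $B_\Phi$ for this space by Gaussian elimination. Let $G(a)$ be the Jacobian of $(Q_1,\dots,Q_\kappa,q)$ at $a$, and put
$$H_\Phi(a)=G(a)B_\Phi .$$
This matrix has $\kappa+1$ rows, and its entries are affine in $a$. Its column space is $G(a)W_\Phi$, so
$$\Phi'\subseteq\Phi\ \Longrightarrow\ \operatorname{col}H_{\Phi'}(a)\subseteq\operatorname{col}H_\Phi(a). \tag{3}$$
Let $\mathbf e=(0,\dots,0,1)^{\mathsf T}$. Call $\Phi$ *bad* if $\mathbf e\in\operatorname{col}H_\Phi(a)$ for some $a\in\operatorname{relint}\Phi$.

**Lemma 10.** *A violation exists if and only if some face is bad.*

*Proof.* Every polynomial $P$ of degree at most two satisfies
$$P(a+u)-P(a-u)=2\,\nabla P(a)\cdot u .$$
This identity is classical in the study of quadratic injectivity (see Feliu et al., 2019).

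Write a violation as $a\pm u$, and let $\Phi$ be the face with $a$ in its relative interior. Both points lie in $\Phi$, so $u\in W_\Phi$. The identity shows that $G(a)u$ is a nonzero multiple of $\mathbf e$.

Conversely, suppose $G(a)u=\mathbf e$ with $a\in\operatorname{relint}\Phi$ and $u\in W_\Phi$. Then $a\pm\delta u$ is a violation for all small $\delta>0$. □

We use the following standard facts. Let $\pi$ be a rational affine map into a space of bounded dimension.

- The image $\pi(\Phi)$ is a zonotope. It has polynomially many faces, and these can be listed with their linear descriptions in polynomial time through the associated hyperplane arrangement (Ziegler, 1995, Lecture 7; Edelsbrunner et al., 1986).
- For a face $E$ of $\pi(\Phi)$, the set $\Phi\cap\pi^{-1}(E)$ is a face of $X$. The map $\pi$ sends it onto $E$ and sends its relative interior onto $\operatorname{relint}E$.
- Existential real sentences of bounded degree in a bounded number of variables are decidable in polynomial time (Renegar, 1992).

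**Lemma 11.** *For fixed $\kappa$, one can decide in polynomial time whether a given face is bad.*

*Proof.* A vector in $\operatorname{col}H_\Phi(a)$ is a combination of at most $\kappa+1$ columns. Enumerate these sets of columns. For each set, let $\pi(a)$ be the corresponding submatrix. Ask whether some matrix $Z\in\operatorname{relint}\pi(\Phi)$ and some vector $\lambda$ satisfy $Z\lambda=\mathbf e$. This is an existential sentence of degree two in at most $(\kappa+1)(\kappa+2)$ variables. □

### C.2 Polynomially many faces suffice

Build a tree whose nodes are pairs $(\Phi,\pi)$ of a face and an affine map. The root is $X$ with the map that has no coordinates. A child $(\Phi',\pi')$ of $(\Phi,\pi)$ is formed by two choices:

1. Choose at most $\kappa+1$ columns of $H_\Phi$, and append their entries to $\pi$ to obtain $\pi'$.
2. Choose a face $E$ of $\pi'(\Phi)$, and set $\Phi'=\Phi\cap(\pi')^{-1}(E)$.

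Stop at depth $\kappa+1$. Every map in the tree has at most $(\kappa+1)^3$ coordinates, so the tree can be constructed in polynomial time.

**Lemma 12.** *If some face of $X$ is bad, then some face in the tree is bad.*

*Proof.* Fix $\Phi^*$ and $a^*\in\operatorname{relint}\Phi^*$ with $\mathbf e\in\operatorname{col}H_{\Phi^*}(a^*)$. We define a path $(\Phi_i,\pi_i)$ from the root with $a^*\in\Phi_i$. At each node put $H_i=H_{\Phi_i}$ and
$$\mathcal A_i=\{a\in\operatorname{aff}\Phi_i:\pi_i(a)=\pi_i(a^*)\},\qquad \rho_i=\max_{a\in\mathcal A_i}\operatorname{rank}H_i(a).$$
To form the next node, choose a set $I_i$ of $\rho_i$ columns of $H_i$ that are independent at some point of $\mathcal A_i$. Then choose the face $E$ that has $\pi_{i+1}(a^*)$ in its relative interior. It follows that $a^*\in\Phi_{i+1}$, that $\mathcal A_{i+1}\subseteq\mathcal A_i$, and that $\mathcal A_{i+1}$ meets $\operatorname{relint}\Phi_{i+1}$.

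Every face containing $a^*$ contains $\Phi^*$. By (3), we have $\mathbf e\in\operatorname{col}H_i(a^*)$ for all $i$, and
$$\kappa+1\ge\rho_0\ge\rho_1\ge\dots\ge\rho_{\kappa+1}\ge1 .$$
Hence $\rho_i=\rho_{i+1}=:\rho$ for some $i\le\kappa$. We show that $\Phi_{i+1}$ is bad.

The set $\mathcal A_{i+1}\cap\operatorname{relint}\Phi_{i+1}$ is nonempty and open in $\mathcal A_{i+1}$. A minor that is not identically zero on $\mathcal A_{i+1}$ cannot vanish on all of this set. So the set contains a point $b$ with $\operatorname{rank}H_{i+1}(b)=\rho$. Since $b\in\mathcal A_i$, we also have $\operatorname{rank}H_i(b)\le\rho$. By (3),
$$\operatorname{col}H_{i+1}(b)=\operatorname{col}H_i(b),\qquad\operatorname{rank}H_i(b)=\rho. \tag{4}$$

Let $\Delta=a^*-b$. Translation by $\Delta$ preserves $\mathcal A_i$. It also leaves the columns in $I_i$ unchanged, because their entries are affine functions that agree at $a^*$ and $b$.

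These columns are independent on a dense subset of $\mathcal A_i$. At any point $a$ of that subset, maximality of $\rho$ implies that they span both $\operatorname{col}H_i(a)$ and $\operatorname{col}H_i(a+\Delta)$. Thus
$$\operatorname{rank}\,[\,H_i(a)\mid H_i(a+\Delta)\,]\le\rho .$$
This is a closed condition, so it holds throughout $\mathcal A_i$. Taking $a=b$ and using (4) gives
$$\mathbf e\in\operatorname{col}H_i(a^*)\subseteq\operatorname{col}H_i(b)=\operatorname{col}H_{i+1}(b).$$
Since $b\in\operatorname{relint}\Phi_{i+1}$, that face is bad. □

### C.3 Proof of Theorem 4

*Proof.* For each target of the selector, construct the tree and apply Lemma 11 to its faces. By Lemmas 10 and 12, this decides admissibility in polynomial time. Selection is therefore in NP. It is NP-hard already for the identity transition on a box with linear supplied functions (Anonymous, 2027, Theorem 18), and these instances are allowed for every $\kappa\ge0$. □

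### C.4 Proof of Proposition 5

*Proof.* For a language in $\Sigma_2^p$, form (2) with $A\in\mathrm{coNP}$ and the parameters of Appendix B.2. Nonmembership in $\mathcal P_\omega$ is in NP. We can thus construct a circuit on inputs $(a,y)$ that accepts $(a^T,y)$ for some $y$ exactly when $T\notin\mathcal P_\omega$. Add a new input $z$ and gates $h_j=a_j\wedge z$ for $j\in[M]$.

On Boolean values, an AND gate is described by $i+i'=2o+b$ with a fresh Boolean slack variable $b$. A NOT gate is described by $i+o=1$. Add an equation setting the original output to $1$.

Let the state $x$ list all wire and slack variables, each ranging over $[0,1]$. Let $p(x)$ be $\sum_ix_i(1-x_i)$ plus the sum of the squared residuals of these linear equations. This quadratic vanishes on the box exactly at the Boolean solutions.

Take the identity transition, semantics $(a,p,zp)$, candidates $h_j$, and response $z$. Two states with equal semantics and different $z$ must both have $p=0$. Then $a=a^{T'}$ for some $T'\notin\mathcal P_\omega$, and their distinguishing set is $[M]\setminus T'$. Every $T'\notin\mathcal P_\omega$ yields such a pair.

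A selector is therefore admissible exactly when it is contained in no set outside $\mathcal P_\omega$. By upward closure, this means that it belongs to $\mathcal P_\omega$. Hence $\mathrm{opt}\le tD$ exactly when a witness exists. □

## D THE APPROXIMATION THRESHOLD

### D.1 Proof of Proposition 6

*Proof.* Start from any set $U$ of candidates and call the verifier. If it names the successor of a selected candidate, delete that candidate and repeat. If it names a mandatory target, stop and report failure.

A witness pair for the current selector also agrees on each of its subsets. So a deleted candidate lies in no admissible subset of $U$, and failure means that $U$ has no admissible subset. After at most $N'+1$ calls, the procedure returns an admissible subset of $U$ whenever one exists.

Divide the charged candidates into $g$ groups of size at most $\lceil N/g\rceil$. Run the procedure on each union of groups, with all free candidates added, and return the cheapest result. An optimal selector meets at most $\mathrm{opt}$ groups. The run on those groups succeeds with cost at most $\lceil N/g\rceil\,\mathrm{opt}$. □

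### D.2 A monotone circuit for the encoded family

Fix $t\ge3$. Let $\omega$ be a circuit of large encoding length $L$ with at most $t\log L$ inputs. Put $m=\lceil\log L\rceil$, so that $M\le2L$, and pad the inputs to length $tm$. Form $\mathcal P_\omega$ as in (2), using (E2) with $\eta=1/2$ and taking satisfying assignments as witnesses.

One extractor evaluation takes time $(\log L)^{O_t(1)}=O_t(L)$. In the rest of this appendix, *polynomial* means $O_t(L^{C_0})$ for a constant $C_0$ independent of $t$.

**Lemma 13.** *A monotone circuit deciding membership in $\mathcal P_\omega$ can be constructed in polynomial time.*

*Proof.* Let $T_j$ be the input bit indicating $j\in T$. For $y\in\{0,1\}^{tm}$, write $\hat y=(y,\mathbf 1-y)$. Every circuit $G$ on $y$ has a monotone version $G^+$, of linear size, with $G^+(\hat y)=G(y)$ and $G^+(0)=0$. To obtain it, push negations to the inputs and conjoin the output with the disjunction of all $2tm$ input wires.

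Identify strings with integers and fix a prime $p$. For each level $0\le i\le t$ and residue $a$ modulo $p$, we build a register $R_{i,a}$ of $2tm$ wires. At level zero, $R_{0,0}$ holds $\hat y$ for $y=0$, and every wire of the other registers is zero.

To pass from level $i$ to level $i+1$, let $y_\beta$ denote $y$ with block $i+1$ replaced by $\beta\in\{0,1\}^m$. Square brackets denote a circuit for the enclosed predicate of $y$. Set
$$V_{i,a,\beta}=\bigwedge_{e\in[D]}\ \bigvee_{j\in[M]}\Big(T_j\wedge[\mathrm{Ext}(y_\beta,e)=j]^+(R_{i,a})\Big),$$
$$(R_{i+1,a'})_k=\bigvee_{a,\beta}\Big(V_{i,a,\beta}\wedge\big[\,y_\beta\equiv a'\ (\mathrm{mod}\ p)\text{ and }(\widehat{y_\beta})_k=1\,\big]^+(R_{i,a})\Big).$$
Finally, let $C_p=\bigvee_a\omega^+(R_{t,a})$.

A register whose wires are all zero contributes nothing to the next level. A register equal to $\hat y$ contributes $\widehat{y_\beta}$ to the register indexed by $y_\beta\bmod p$, for exactly those $\beta$ with $\Gamma(y_\beta)\subseteq T$. Induction on $i$ now gives two facts.

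- For every $p$, monotonicity yields $R_{i,\,y\bmod p}\ge\hat y$ for all $y\in Y_i(T)$. Hence $C_p$ accepts whenever $Y_t(T)$ contains a witness.
- Suppose reduction modulo $p$ is injective on every $Y_i(T)$. Then $R_{i,a}=\hat y$ if some $y\in Y_i(T)$ has residue $a$, and $R_{i,a}=0$ otherwise. Hence $C_p$ accepts only if $Y_t(T)$ contains a witness.

We count the unsuitable primes as in Fredman et al. (1984). If $|T|<M/2$, Lemma 9 gives fewer than $tM^4$ pairs of distinct strings lying in a common $Y_i(T)$. Each difference has fewer than $tm$ prime divisors. So one of the first $t^2mM^4$ primes is injective on every level.

The conjunction of $C_p$ over these primes therefore decides membership correctly when $|T|<M/2$. Take its disjunction with a monotone counting circuit for $|T|\ge M/2$. All the primes and all the circuit sizes are polynomial. □

### D.3 From circuits to involutive tables

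**Lemma 14.** *A nonconstant monotone circuit can be converted in polynomial time into a table as in statement 2 of Theorem 7. The charged candidates are the circuit inputs, and $\mathrm{opt}$ is the least weight of an accepted input.*

*Proof.* We adapt the paired-label gadget of Anonymous (2027, Appendix E). Eliminate constants and make every gate binary. Use one candidate per wire, with inputs charged and gates free. The response is zero.

For a pair $(\Delta,\Delta')$ of candidate sets, create two labels $\lambda,\lambda'$ and four states $(\lambda,b),(\lambda',b)$ with $b\in\{0,1\}$. The transition exchanges the two labels and preserves $b$. The semantics reveal the label. At label $\lambda$, the candidates in $\Delta$ equal $b$ and all others vanish. Label $\lambda'$ is treated in the same way with $\Delta'$. Closure on these four states holds exactly when $J$ meets both sets or neither.

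For a gate $o=i\vee i'$, use the pair $(\{o\},\{i,i'\})$. For a gate $o=i\wedge i'$, use the pairs $(\{o,i\},\{i\})$ and $(\{o,i'\},\{i'\})$. For the output wire $o^*$, use $(\{o^*\},\varnothing)$, but let the semantics also reveal $b$ at the second label. This last gadget imposes exactly the condition $o^*\in J$. All distinguishing sets have size at most two.

For an accepted input, the set of true wires is admissible. Conversely, given an admissible $J$, set exactly its selected inputs to true. Induction along the circuit shows that every selected wire is true, including $o^*$. □

### D.4 Proof of Theorem 7

*Proof.* Assume statement 1 or statement 2. It suffices to prove statement 3 for $t\ge3$ and large $L$. Given a circuit $\omega$, form $\mathcal P_\omega$ as in Appendix D.2 and construct its circuit by Lemma 13.

Theorem 3 converts this circuit into a swap system with a verifier circuit and $N=M+1$. Lemma 14 converts it into a table with $N=M$. Since $D=O_t(m)$, there is a constant $K_t\ge1$ such that, in both cases,
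$$\omega\text{ satisfiable}\ \Rightarrow\ \mathrm{opt}\le K_t\log N,\qquad\quad \omega\text{ unsatisfiable}\ \Rightarrow\ \mathrm{opt}\ge N/2 .$$
Run the assumed algorithm with $K=4K_t$. If $\omega$ is satisfiable, it returns a selector of cost at most $N/4+K_t\log N<N/2$. This decides satisfiability. The exponent of the total running time is independent of $t$, which proves statement 3.

Conversely, assume statement 3. Fix $K$ and use $g=\lceil K\log N\rceil$ groups in Proposition 6. Verification takes polynomial time in both settings, through the supplied circuit or by inspecting all pairs of table rows.

For each $k\le N$, construct a circuit that reads a subset of the groups and accepts when deletion succeeds with cost at most $k$. Its size is polynomial in $L$ with exponent independent of $K$, and we pad it to length at least $L$. It has $g\le(K+1)\log L$ inputs.

Statement 3 lets us find the least $k$ for which this circuit is satisfiable. Fixing the input bits one at a time then gives an accepted subset. The resulting selector has the ratio of Proposition 6, and the running-time exponent is independent of $K$. This proves statements 1 and 2. □
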